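\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\Dsq}{\mathcal{D}_{\square}}
\newcommand{\Dci}{\mathcal{D}_{\circ}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\title{Distributed Quantization for Compressed Sensing\\ Below the Support Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sensors quantize compressed sensing (CS) measurements of correlated $K$-sparse Gaussian vectors in $\mathbb{R}^N$ with a common support. If the sum rate is below $\log\binom NK$, each encoder must choose which locations to convey without seeing the other's amplitudes. We determine the optimal mean-square error (MSE) as $K\to\infty$ and $N/K\to\infty$, for every fixed finite correlation ratio, provided that each sensor can estimate its own source with vanishing normalized error. Local magnitude thresholding followed by binning is optimal among all codes. The discarded amplitude pairs fill a square, whereas a joint encoder discards a disc, and the ratio of the limiting MSEs tends to $\pi/3$ as the rate approaches $\log\binom NK$. For clean measurements, letting $K\to\infty$ first, we also find the MSE to within a factor $1+o(1)$ whenever $N/K$ and the rate per non-zero coefficient are large.
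\end{abstract}

\section{Introduction}

In a sensor network, several terminals often observe the same few active components with different amplitudes. Distributed CS \cite{baron} models this by a common support, and distributed source coding \cite{sw} describes how a fusion center (FC) can exploit such dependence when the terminals do not communicate. Lossy two-terminal coding is solved for Gaussian pairs \cite{wtv}, at high resolution for smooth sources \cite{zb}, and at low distortion for finite sources with full support \cite{csx}. Jointly sparse sources are in none of these classes. They have a common component, and for such sources the standard Berger--Tung scheme can be suboptimal \cite{wka}.

For a single sparse source, Weidmann and Vetterli \cite{wv} analyzed coding by magnitude thresholds, and Chang \cite{chang} derived a lower-bound by dividing the rate between support and amplitudes. For several terminals, Coluccia \textit{et al.} \cite{crm} studied high-rate quantization with a receiver that knows the support, and Cohen \textit{et al.} \cite{cohen} proposed a distributed quantizer for sparse sequences. Closest to our work, Shirazinia, Chatterjee and Skoglund \cite{scs,scs2} designed two-terminal vector quantizers for CS measurements. Their lower-bound, stated for asymptotically high rate, charges the \textit{support rate} $R_s\triangleq\log\binom NK$ and spends the rest of the sum rate $R$ on a Gaussian pair. Its quantization term is
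\begin{equation}\label{eq:old}
D^{(lb)}(x)=\sqrt{(1-r^2)2^{-2x}+r^2 2^{-4x}},\qquad x=(R-R_s)/K,
\end{equation}
where $r$ is the correlation coefficient of the amplitudes. Logarithms are to base 2.

For very sparse sources, locations cost far more than amplitudes, and the MSE falls from its maximum to nearly zero before $R$ reaches $R_s$. This leads to our question: \textit{which part of the common support should two separate encoders send when they cannot afford all of it?} The value of a location is the sum of its two energies, and each encoder sees only one of them.

The obvious rule is to keep a location if either encoder finds it large. However, separate encoders can do more than this. Suppose that the $k$th location is an element $L_k$ of a large finite field, and that the encoders attach bits $b_k$ and $b'_k$ to it. As in K\"orner--Marton coding \cite{km}, let them send the bits and the syndromes of $(b_kL_k)_k$ and $(b'_kL_k)_k$. The FC then learns $L_k$ wherever $b_k\ne b'_k$, at a cost of two field symbols for each such $k$, although neither encoder knows which indexes these are. A converse must cover all schemes of this kind. To our knowledge, no converse beyond the joint-encoder bound was available at these rates.

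Our contributions, all for two terminals and a fixed finite correlation ratio, are: \textit{(1) A lower-bound on the MSE for all $N\ge 2K$ and all sensing matrices and noise levels (Theorem~\ref{th:lb}). (2) The exact limit of the optimal MSE at every fraction of the support rate, when $K,N/K\to\infty$ and each terminal can estimate its own source (Theorem~\ref{th:limit}). (3) For clean measurements and $K\to\infty$ first, a formula with vanishing relative error as $N/K$ and $R/K$ grow (Theorem~\ref{th:all}). It identifies the rates above $R_s$ at which \eqref{eq:old} is accurate (Corollary~\ref{co}).}

\section{Threshold Selection for Jointly Sparse Sources}\label{sec:select}

This section fixes the source model and proves the inequality on which our converse rests.

Following \cite{baron,scs}, let $\bX_l=\mathbf{\Theta}+\mathbf{Z}_l\in\mathbb{R}^N$, $l\in\{1,2\}$. The three vectors on the right share a uniformly random support $\cS$ of size $K$. On $\cS$ their entries are independent centered Gaussians, with variance $\rho/(1+\rho)$ for $\mathbf\Theta$ and $1/(1+\rho)$ for $\mathbf Z_l$. The \textit{correlation ratio} $\rho\in[0,\infty)$ is fixed throughout. The non-zero pairs are thus iid copies of a standard Gaussian pair $(A,B)$ with correlation $r=\rho/(1+\rho)$. Put $U=A^2$ and $V=B^2$.

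For $\epsilon\in[0,1]$, choose $\tau$ and $\tau_\circ$ with $\Pr\{\max(U,V)\le\tau\}=\Pr\{U+V\le\tau_\circ\}=\epsilon$, and define
\begin{equation}\label{eq:def}
\Dsq(\epsilon)\triangleq\tfrac12\E[U+V;\ \max(U,V)\le\tau],\qquad
\Dci(\epsilon)\triangleq\tfrac12\E[U+V;\ U+V\le\tau_\circ].
\end{equation}
These are the energies lost by discarding a square, or a disc, of probability $\epsilon$ in the $(A,B)$-plane. The disc uniquely minimizes the lost energy, so $\Dsq>\Dci$ on $(0,1)$. The density at the origin is $1/(2\pi\sqrt{1-r^2})$, which gives
\begin{equation}\label{eq:small}
\Dsq(\epsilon)\sim\tfrac{\pi}{6}\sqrt{1-r^2}\,\epsilon^2,\qquad
\Dci(\epsilon)\sim\tfrac12\sqrt{1-r^2}\,\epsilon^2\qquad(\epsilon\to0).
\end{equation}

Write $\E_u$ and $P_u$ for conditioning on $U=u$. Under $P_u$, the density of $|B|$ is
\[
\phi_u(b)\ \propto\ e^{-(b-r\sqrt u)^2/(2(1-r^2))}+e^{-(b+r\sqrt u)^2/(2(1-r^2))},\qquad b\ge0 .
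\]
We will use that
\begin{equation}\label{eq:mono}
\Delta(u,z)\triangleq\E_u[z-V\mid V\le z]\ \text{ is non-increasing in $u$ and non-decreasing in $z$.}
\end{equation}
The first claim holds because $\phi_{u'}/\phi_u$, a multiple of a ratio of hyperbolic cosines, is non-decreasing for $u'>u$. For the second, the set $\{(b,z):b^2\le z\}$ is convex, so $P_u\{V\le z\}$ is log-concave in $z$ by Pr\'ekopa's theorem (marginals of log-concave functions are log-concave \cite{prekopa}). Hence the integrand in $\Delta(u,z)=\int_0^\infty P_u\{V\le z-y\}/P_u\{V\le z\}\,dy$ is non-decreasing in $z$.

Differentiating \eqref{eq:def} gives $\Dsq'(\epsilon)=\lambda/2$, where
\begin{equation}\label{eq:lambda}
\lambda\triangleq\tau+\E_\tau[V\mid V\le\tau]\in(\tau,2\tau).
\end{equation}
This increases with $\tau$, so $\Dsq$ is convex and increasing.

In the next proposition, $p$ will stand for the fraction of a location that the FC learns. The variables $\alpha$, $\beta$ and $\zeta$ will be the fractions it learns from the first index, the second index and both, after certain other locations are revealed.

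\begin{proposition}\label{pr:select}
For each $\epsilon\in(0,1)$ there is a function $\omega=\omega(U,V)$ with values in $[0,1]$ such that the following holds. Suppose that random variables $p,\zeta,\alpha,\beta\in[0,1]$ satisfy
\begin{enumerate}
\item[(i)] $\zeta\ge\max\{p,\alpha,\beta\}$,
\item[(ii)] $\E[p+\omega(\zeta-p)]\le1-\epsilon$,
\item[(iii)] $\E[\omega(\alpha+\beta-\zeta)]\ge0$,
\item[(iv)] $\alpha$ is independent of $V$ given $U$, and $\beta$ is independent of $U$ given $V$.
\end{enumerate}
Then $\frac12\E[(U+V)(1-p)]\ge\Dsq(\epsilon)$.
\end{proposition}

\begin{proof}
\textit{Step 1: the weights.} With $\tau,\lambda$ as above, put $\ell=\lambda/2$ and $\theta=\tau/\ell-1\in(0,1)$. Then
\begin{equation}\label{eq:foc}
\Delta(\tau,\tau)=2\tau-\lambda=\theta\lambda=2\theta\ell .
\end{equation}
Let $s(u,v)=u+v-\lambda$, with positive and negative parts $s^+,s^-\ge0$. Define
\[
g_0=s\,\one\{0<s\le\theta\lambda,\ u\le\lambda,\ v\le\lambda\},\qquad
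g_1=\begin{cases}
s^- & u>\ell,\\[2pt]
\dfrac{(\ell-v)+\theta(\ell-u)}{1+\theta} & u\le\ell,\ v\le\ell,\\[6pt]
0 & u\le\ell<v,
\end{cases}
\]
and $g_2(u,v)=g_1(v,u)$. Then $g_1+g_2=s^-$, and $g_2=0$ for $u>\ell$. On $[0,\ell]^2$ we have $g_1-\theta g_2=(1-\theta)(\ell-v)$. Set
\[
\omega=\frac{g_0}{\theta\lambda}+\frac{s^-}{\lambda}.
\]
The two terms are at most $1$ and have disjoint supports, so $\omega\in[0,1]$. We claim that $\kappa(u)\triangleq\E_u[g_1-g_0-\theta g_2]$ satisfies
\begin{equation}\label{eq:sign}
\kappa(u)\ge0\ \text{ for }u\le\tau,\qquad \kappa(u)\le0\ \text{ for }u>\tau .
\end{equation}

\textit{Step 2: proof of \eqref{eq:sign} for $u>\ell$.} For $u>\lambda$ all weights vanish. For $\ell<u\le\lambda$, put $z=2\tau-u$. Then $g_1-g_0=-s\,\one\{v\le\min(z,\lambda)\}$ and $-s=(z-v)-\theta\lambda$. Since $s>0$ for $v>\lambda$,
\[
\kappa(u)\ge P_u\{V\le z\}\,\big(\Delta(u,2\tau-u)-\Delta(\tau,\tau)\big),
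\]
with equality if $u>\tau$, because then $z<\lambda$. Now apply \eqref{eq:mono}.

\textit{Step 3: proof of \eqref{eq:sign} for $u\le\ell$.} Put
\[
m=\E_u[(1-V/\ell)^+],\qquad F_0=P_u\{V\le\ell\},\qquad d=P_u\{\ell<V\le2\ell\}.
\]
Then $\kappa(u)=(1-\theta)\ell m-\E_u[\Psi(V);\ \ell<V\le2\ell]$, where $\Psi=\theta s^-+g_0$. Up to $v_0=2\ell-u$, we have $\Psi(v)\le\theta\ell$. After $v_0$, it equals $v-v_0$ until it reaches $2\theta\ell$, and then it is zero. Hence $\int_\ell^z\Psi\le\theta\ell(z-\ell)$ for all $z\in[\ell,2\ell]$. Since $r\sqrt u\le\sqrt\ell$, the conditional density of $V$ is non-increasing on $[\ell,\infty)$. Integration by parts therefore bounds the last expectation by $\theta\ell d$, and it remains to prove
\begin{equation}\label{eq:need}
(1-\theta)m\ge\theta d .
\end{equation}

Let $b_0=\sqrt\ell$. Both Gaussian components of $\phi_u$ are centered at or below $b_0$, so $\phi_u(b_0(1-y))\ge\phi_u(b_0(1+y))$ for $y\in[0,1]$. As $d=b_0\int_0^{\sqrt2-1}\phi_u(b_0(1+y))\,dy$, we obtain
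\begin{equation}\label{eq:reflect}
F_0\ge d,\qquad
F_0-m=\E_u[V/\ell;\ V\le\ell]\ge b_0\!\int_0^{\sqrt2-1}\!\!(1-y)^2\phi_u(b_0(1+y))\,dy\ge\frac d2 .
\end{equation}
The last step is Chebyshev's integral inequality: both factors are non-increasing, and the first has average at least $2-\sqrt2>1/2$.

The function $G(y)=P_u\{\ell<V\le(1+y)\ell\}$ is concave, with $G(0)=0$ and $G(1)=d$. By \eqref{eq:mono} and \eqref{eq:foc}, $\Delta(u,\tau)\ge2\theta\ell$. Written out, this says
\[
m+\theta F_0+\int_0^\theta G\ \ge\ 2\theta\,(F_0+G(\theta)).
\]
Concavity gives $\int_0^\theta G\le\theta G(\theta)-\theta^2G'(\theta)/2$, so $m\ge\theta\,(F_0+G(\theta)+\theta G'(\theta)/2)$. It also gives $G(\theta)\ge\theta d$ and $G'(\theta)\ge(d-G(\theta))/(1-\theta)$. Thus $G(\theta)+\theta G'(\theta)/2$ is at least $3\theta d/2$ when $\theta\le1/2$, and at least $d/2$ when $\theta\ge1/2$. We conclude that
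\[
m\ge\theta\big(F_0+\min\{3\theta/2,\,1/2\}\,d\big).
\]
If $\theta\le1/3$, then \eqref{eq:need} follows from $F_0\ge d$ and $(1-\theta)(1+3\theta/2)\ge1$. If $\theta>1/3$, then \eqref{eq:reflect} gives $m\ge\theta(m+d)$, which is \eqref{eq:need}.

\textit{Step 4: conclusion.} Let $\mathcal C=\{\max(U,V)\le\tau\}$. Use (ii) with multiplier $\lambda$ and (iii) with multiplier $\theta\lambda$. Noting that $\lambda\omega\ge s^-$ and $\zeta\ge p$, we get
\begin{align*}
\E[(U+V)p]-\lambda(1-\epsilon)
&\le\E\big[sp-s^-(\zeta-p)+(g_0+\theta s^-)(\alpha+\beta-\zeta)\big]\\
&\le\E[(s^+-g_0)p]+\E[(g_0+\theta g_2-g_1)\alpha]+\E[(g_0+\theta g_1-g_2)\beta].
\end{align*}
The second line uses $g_0\zeta\ge g_0p$ and $s^-\zeta\ge g_1\alpha+g_2\beta$.

The function $s^+-g_0$ is non-negative and vanishes on $\mathcal C$, so the first term is at most $\E[s^+-g_0;\ \mathcal C^c]$. By (iv), the second term equals $-\E[\kappa(U)\alpha]$. By \eqref{eq:sign}, this is at most $\E[g_0-s^-;\ U>\tau]$. By symmetry, the third term is at most $\E[g_0-s^-;\ V>\tau]$. Both $g_0$ and $s^-$ vanish when $U>\tau$ and $V>\tau$, so the three bounds add up to $\E[s;\ \mathcal C^c]$. Since $\Pr(\mathcal C^c)=1-\epsilon$, we obtain $\E[(U+V)p]\le\E[U+V;\ \mathcal C^c]$, which is the claim.
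\end{proof}

\section{System Description}\label{sec:system}

We now specify the coding system and the assumptions on the measurements.

Terminal $l$ observes $\mathbf Y_l=\mathbf\Phi_l\bX_l+\mathbf W_l$, where $\mathbf\Phi_l$ is a fixed matrix and the noises are independent of the sources. An arbitrary measurable encoder maps $\mathbf Y_l$ to an index $I_l$ with at most $2^{R_l}$ values. From $\bI=(I_1,I_2)$ the FC forms $\widehat\bX_1,\widehat\bX_2\in\mathbb R^N$, which need not be sparse. The end-to-end MSE is
\[
D\triangleq\frac1{2K}\sum_{l=1}^2\E\|\bX_l-\widehat\bX_l\|_2^2 .
\]
Let $D^\star$ be its infimum over all systems with $R_1+R_2\le R$. Let $D^\star_{\rm joint}$ be the infimum for one encoder of rate $R$ that sees both measurement vectors.

We call the measurements \textit{clean} if $\mathbf W_l=\mathbf 0$ and any $K+1$ columns of $\mathbf\Phi_l$ are linearly independent. Distinct supports then span distinct $K$-dimensional subspaces, so $\mathbf Y_l$ determines $\bX_l$ almost surely.

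A sequence of systems is \textit{locally recoverable} if there are estimators $\widetilde\bX_l(\mathbf Y_l)$ with $\E\|\bX_l-\widetilde\bX_l\|_2^2=o(K)$. Clean measurements qualify. So do noisy ones with $\E\|\mathbf W_l\|_2^2=o(K)$, if $\|\mathbf\Phi_l\mathbf x\|_2\ge c_0\|\mathbf x\|_2$ for all $2K$-sparse $\mathbf x$ and a fixed $c_0>0$. Indeed, least squares over $K$-sparse vectors then has error at most $2\|\mathbf W_l\|_2/c_0$.

For the converses we use a representation with independent locations. Let $q=\lfloor N/K\rfloor\ge2$ and write $[n]=\{1,\dots,n\}$. Independently, draw a uniform injection $\iota:[K]\times[q]\to[N]$, iid uniform $L_k\in[q]$, and iid copies $(A_k,B_k)$ of $(A,B)$. Place $(A_k,B_k)$ at position $\iota(k,L_k)$. The resulting vectors have the law of $(\bX_1,\bX_2)$. We call $\iota(\{k\}\times[q])$ the $k$th \textit{group}, and put $\bG=(\iota,\mathbf W_1,\mathbf W_2)$. Then $I_1$ is a function of $(\bA,\bL,\bG)$, and $I_2$ is a function of $(\bB,\bL,\bG)$.

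\section{Distributed Quantizer Analysis}\label{sec:analysis}

In this section we state the coding theorems and prove their converse parts. The matching codes are in Section~\ref{sec:design}.

Write $\Ent$ and $\Inf$ for entropy and mutual information. A subscript $0$ means that they are evaluated at the realized value of $(\bA,\bB,\bG)$, so that only $\bL$ is random. Given a code, define $\epsilon\in[0,1]$ and the random variables $p_k\in[0,1]$ by
\begin{equation}\label{eq:eps}
\Ent(\bI\mid\bA,\bB,\bG)=(1-\epsilon)K\log q,\qquad p_k=\Inf_0(L_k;\bI)/\log q .
\end{equation}
Thus $\epsilon$ is the fraction of the location entropy that the indexes leave unresolved.

\begin{proposition}\label{pr:entropy}
Every pair of separate encoders satisfies
\[
\frac1{2K}\sum_{k=1}^K\E[(A_k^2+B_k^2)(1-p_k)]\ge\Dsq(\epsilon).
\]
A joint encoder satisfies the same inequality with $\Dci$ in place of $\Dsq$.
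\end{proposition}

\begin{proof}
Independence of the $L_k$ gives $\sum_kp_k\log q\le\Ent_0(\bI)$, so the average of $1-p_k$ is at least $\epsilon$. This implies the bound with $\Dci$, and it settles $\epsilon\in\{0,1\}$.

For $0<\epsilon<1$, take $\omega$ from Proposition~\ref{pr:select}. Using fresh independent coins, put each $k$ in a set $\Omega$ with probability $\omega(A_k^2,B_k^2)$. Below, the subscript $0$ also fixes the coins. Let $T_k=\{j:j<k\}\cup\{j>k:j\notin\Omega\}$, and define
\[
\zeta_k=\frac{\Inf_0(L_k;\bI\mid\bL_{T_k})}{\log q},\qquad
\alpha_k=\frac{\Inf_0(L_k;I_1\mid\bL_{T_k})}{\log q},\qquad
\beta_k=\frac{\Inf_0(L_k;I_2\mid\bL_{T_k})}{\log q}.
\]
Since $L_k$ is independent of $\bL_{T_k}$, we have $\zeta_k\ge\max\{p_k,\alpha_k,\beta_k\}$. For $k\in\Omega$, the set $T_k$ consists of $\Omega^c$ and the earlier elements of $\Omega$. The chain rule therefore gives $\sum_{k\in\Omega}\zeta_k\log q=\Ent_0(\bI\mid\bL_{\Omega^c})$, and likewise for each index alone. Hence
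\begin{align*}
\sum_{k\in\Omega}(\alpha_k+\beta_k-\zeta_k)\log q&=\Inf_0(I_1;I_2\mid\bL_{\Omega^c})\ge0,\\
\Big(\sum_{k\notin\Omega}p_k+\sum_{k\in\Omega}\zeta_k\Big)\log q&\le\Inf_0(\bL_{\Omega^c};\bI)+\Ent_0(\bI\mid\bL_{\Omega^c})=\Ent_0(\bI).
\end{align*}
None of $p_k,\zeta_k,\alpha_k,\beta_k$ depends on the $k$th coin. On taking expectations we may thus replace $\one\{k\in\Omega\}$ by $\omega(A_k^2,B_k^2)$. This yields (i)--(iii) of Proposition~\ref{pr:select} for a uniformly random $k$.

Finally, $\alpha_k$ is a function of $(\bA,\bG,T_k)$, and $T_k$ involves only amplitudes and coins with index $j>k$. So $\alpha_k$ is independent of $B_k$ given $A_k$. By the symmetry $(A,B)\mapsto(-A,-B)$, the sign of $A_k$ is independent of $(A_k^2,B_k^2)$. Hence $\alpha_k$ is independent of $B_k^2$ given $A_k^2$. The same argument applies to $\beta_k$, which gives (iv).
\end{proof}

\begin{theorem}\label{th:lb}
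Let $q=\lfloor N/K\rfloor\ge2$. For all rates, sensing matrices and noises,
\[
D^\star\ge\Dsq\!\left(\Big(1-\frac{R}{K\log q}\Big)^{+}\right)-\frac1{\log q}.
\]
The same bound with $\Dci$ holds for $D^\star_{\rm joint}$.
\end{theorem}

\begin{proof}
Give $(\bA,\bB,\bG)$ to the FC. Let $\chi_k$ be the sum of the squared posterior probabilities of $L_k$. The minimum conditional squared error in group $k$ is $(A_k^2+B_k^2)(1-\chi_k)$. The largest posterior probability is at least $\chi_k$, so Fano's inequality bounds the posterior entropy by $1+(1-\chi_k)\log q$. Averaging over $\bI$ gives
\[
\E[1-\chi_k\mid\bA,\bB,\bG]\ge1-p_k-1/\log q .
\]
Now use Proposition~\ref{pr:entropy} and $(1-\epsilon)K\log q\le R$.
\end{proof}

Since $R_s=K\log q+O(K)$, Theorem~\ref{th:lb} proves the lower-bounds in our main result.

\begin{theorem}\label{th:limit}
Fix $\rho<\infty$. Let $K\to\infty$, $N/K\to\infty$ and $R/R_s\to c\in[0,1]$, and assume local recoverability. Then
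\[
D^\star\to\Dsq(1-c),\qquad D^\star_{\rm joint}\to\Dci(1-c).
\]
The first limit is attained with $R_1=R_2$.
\end{theorem}

Separate encoding therefore has a strictly larger limiting MSE for every $0<c<1$. By \eqref{eq:small}, the ratio tends to $\pi/3$ as $c\to1$, whatever the value of $\rho$. The joint-encoder statement is a vector form of single-source thresholding \cite{wv}, and we include it for comparison.

At and above the support rate the MSE tends to zero, and its relative size depends on the amplitude bits. Let $h_b$ be the binary entropy function. For $N=qK$, put
\[
h_q\triangleq q\,h_b(1/q)=\lim_{K\to\infty}R_s/K=\log(eq)+O(1/q).
\]

\begin{theorem}\label{th:all}
Fix $\rho<\infty$ and assume clean measurements. Let $N=qK$ with $q$ an integer, and let $R=\bar RK$. As $q\to\infty$ and $\bar R\to\infty$, at any relative speed, both $\liminf_{K\to\infty}D^\star$ and $\limsup_{K\to\infty}D^\star$ equal $(1+o(1))D_0$, where
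\begin{equation}\label{eq:D0}
D_0\triangleq\min_{0\le\epsilon\le1}\Big\{\Dsq(\epsilon)+\sqrt{1-r^2}\;2^{(1-\epsilon)h_q-\bar R}\Big\}.
\end{equation}
This is attained with $R_1=R_2$.
\end{theorem}

\begin{proof}[Proof, except for the code of Section~\ref{sec:near}]
By passing to subsequences, assume $\bar R/h_q\to c\in[0,\infty]$. If $c<1$, then $D_0\to\Dsq(1-c)>0$, and the claim follows from Theorem~\ref{th:limit} by a diagonal choice of $K$. So let $c\ge1$, in which case $D_0\to0$. The upper bound is in Section~\ref{sec:near}.

For the lower-bound it suffices to treat codes with $D\le2D_0$. The $o(1)$ terms below are uniform over these codes, once $K$ is large enough in terms of $q$ and $\bar R$. Put $\Lambda=\log q$. By \eqref{eq:eps},
\begin{equation}\label{eq:split}
R\ge\Inf(\bI;\bG)+\Inf(\bI;\bA,\bB\mid\bG)+(1-\epsilon)K\Lambda .
\end{equation}
This refines the support--amplitude division of \cite{chang}. We treat the three terms from right to left.

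Sort each group by decreasing output energy $\widehat X_{1,n}^2+\widehat X_{2,n}^2$, breaking ties by $n$. Let $\Gamma_k$ be the rank of the true position, and put $w_k=A_k^2+B_k^2$. If the output at the true position has norm $z$, then the squared error in group $k$ is at least
\begin{equation}\label{eq:rank}
(\sqrt{w_k}-z)^2+(\Gamma_k-1)z^2\ge w_k(1-1/\Gamma_k).
\end{equation}
Write $D=D_1+D_2$, where $D_1$ comes from groups with $\Gamma_k\ge2$ and $D_2$ from the others. For a uniformly random $k$, \eqref{eq:rank} gives $\E[w_k;\ \Gamma_k\ge2]\le4D$. Since $(A,B)$ has a bounded density,
\begin{equation}\label{eq:eta}
\eta\triangleq\Pr\{\Gamma_k\ge2\}\le\Pr\{w_k\le\sqrt D\}+4\sqrt D=O(\sqrt D).
\end{equation}

\textit{Locations.} Let $\delta=\Lambda^{-3}$. Set $Q(1)=1-\delta$ and $Q(\gamma)=\frac\delta2\max\{\gamma^{-2},q^{-1}\}$ for $2\le\gamma\le q$. These numbers sum to at most $1$. Treating $\gamma\le\Lambda$ and $\gamma>\Lambda$ separately shows that, uniformly in $\gamma$,
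\[
-\log Q(\gamma)\le(1+o(1))\Lambda(1-1/\gamma)+2\delta .
\]
Given $(\bI,\bG)$, the rank $\Gamma_k$ determines $L_k$. Hence $(1-p_k)\Lambda\le\E[-\log Q(\Gamma_k)\mid\bA,\bB,\bG]$. Proposition~\ref{pr:entropy} and \eqref{eq:rank} now give $\Dsq(\epsilon)\le(1+o(1))D_1+2\Lambda^{-4}$.

Put $\epsilon'=(\epsilon-\Lambda^{-3/2})^+$. The function $\Dsq$ is convex and vanishes at $0$, so it is superadditive. By \eqref{eq:small}, $\Dsq(\Lambda^{-3/2})\ge2\Lambda^{-4}$ for large $q$. Therefore
\begin{equation}\label{eq:loc}
\Dsq(\epsilon')\le(1+o(1))D_1,\qquad(1-\epsilon)\Lambda\ge(1-\epsilon')\Lambda-o(1).
\end{equation}

\textit{Amplitudes.} Let $\widehat{\mathbf a}_k\in\mathbb R^2$ be the output at the top-ranked position of group $k$, and put $\sigma^2=D_2+D^2$. We bound the differential entropy of $(A_k,B_k)$ given $(\bI,\bG)$ by its cross-entropy with the mixture $(1-\eta)\mathcal N(\widehat{\mathbf a}_k,\sigma^2\mathrm{Id})+\eta\,\mathcal N(\mathbf 0,\mathrm{Id})$. Keep only the first component when $\Gamma_k=1$, and only the second otherwise. Averaged over $k$, the bound is at most
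\[
h_b(\eta)+\log2\pi+(1-\eta)\log\sigma^2+(D_2/\sigma^2+2D)\log e\ \le\ \log(2\pi e\sigma^2)+o(1),
\]
because $\eta\log(1/D)\to0$ by \eqref{eq:eta}. The differential entropy of $(A,B)$ is $\log(2\pi e\sqrt{1-r^2})$, so
\begin{equation}\label{eq:amp}
\tfrac1K\Inf(\bI;\bA,\bB\mid\bG)\ge\log\big(\sqrt{1-r^2}/\sigma^2\big)-o(1).
\end{equation}

\textit{Groups.} Let $\widehat\cS$ consist of the $K$ positions with the largest output energy. It is a function of $\bI$. Pair each position of $\cS\setminus\widehat\cS$ with its own position of $\widehat\cS\setminus\cS$. As in \eqref{eq:rank}, the squared error on such a pair is at least half the energy of the missed entry. As in \eqref{eq:eta}, this gives $\E|\cS\setminus\widehat\cS|=O(K\sqrt D)$. So the number $J$ of groups disjoint from $\widehat\cS$ also has mean $O(K\sqrt D)$.

If $\widehat\cS$ were independent of $\bG$, the probability of $J=j$ would be at most
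\[
\binom Kj q^{K-j}\binom Nj\Big/\binom NK\ \le\ 2^{K\Lambda-R_s}(eK/j)^{2j},
\]
where the last factor is $1$ for $j=0$. Data processing for relative entropy gives
\[
\Inf(\bI;\bG)\ge\Inf(\widehat\cS;\bG)\ge R_s-K\Lambda-2\,\E[J\log(eK/J)]-\log(K+1).
\]
By Jensen's inequality,
\begin{equation}\label{eq:grp}
\tfrac1K\Inf(\bI;\bG)\ge h_q-\Lambda-o(1).
\end{equation}

Insert \eqref{eq:loc}--\eqref{eq:grp} in \eqref{eq:split}, and use $h_q\ge\Lambda$. This yields
\[
\sqrt{1-r^2}\;2^{(1-\epsilon')h_q-\bar R}\le(1+o(1))(D_2+D^2).
\]
Adding the first inequality of \eqref{eq:loc} gives $D_0\le(1+o(1))D$.
\end{proof}

At high rate, the choice $\epsilon=0$ in \eqref{eq:D0} reproduces \eqref{eq:old}. The next result says how high the rate must be.

\begin{corollary}\label{co}
In the setting of Theorem~\ref{th:all}, let $x=\bar R-h_q\ge0$, and let $D$ be either of the two limits in $K$. Then $D/D^{(lb)}(x)\to1$ if and only if $x-2\log\log q\to+\infty$. At $x=0$, where $D^{(lb)}=1$,
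\[
D\sim\frac{2\pi}{3}\sqrt{1-r^2}\left(\frac{\log\log q}{\log q}\right)^2 .
\]
\end{corollary}

\begin{proof}
The minimizer in \eqref{eq:D0} tends to zero. Put $y=\epsilon h_q$ and $z=2\log h_q-x$. By \eqref{eq:small},
\[
D_0\sim\sqrt{1-r^2}\;2^{-x}\min_{y\ge0}\big\{\tfrac\pi6y^22^{-z}+2^{-y}\big\}.
\]
The minimum tends to $1$ exactly when $z\to-\infty$. This proves the first claim for $x\to\infty$. For bounded $x$, we have $D_0\to0$ while $D^{(lb)}$ stays bounded away from zero. As $z\to\infty$, the minimum is asymptotic to $\frac\pi6z^22^{-z}$, which gives the second claim.
\end{proof}

This does not contradict \cite{scs}, where \eqref{eq:old} is claimed only asymptotically in the rate.

\section{Quantizer Design}\label{sec:design}

Here we construct the codes for Theorems~\ref{th:limit} and \ref{th:all}. In both, encoder $l$ forms the set $\cA_l$ of positions where its magnitude exceeds a threshold $t$, and the FC reconstructs both sources on $\cA_1\cup\cA_2$.

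The sets are sent by Slepian--Wolf random binning \cite{sw}. Suppose that the FC knows a family $\mathcal T$ containing $(\cA_1,\cA_2)$, and that fixing either component leaves at most $n'$ members of $\mathcal T$. If each encoder sends an independent random $b$-bit hash of its set, a union bound shows that decoding fails with probability at most
\begin{equation}\label{eq:bin}
|\mathcal T|\,2^{-2b}+2n'\,2^{-b}.
\end{equation}
All hash functions are fixed at the end to values that do at least as well as the average.

\subsection{Below the support rate}

For $c=0$, output zero. Otherwise fix $0<c'<c''<c$, and choose $t>0$ with $\Pr\{\max(|A|,|B|)>t\}=c'$. We may assume that $\widetilde\bX_l$ is $K$-sparse, since keeping its $K$ largest entries at most doubles the norm of the error.

\textit{Locations.} Let $\cA_l=\{n:|\widetilde X_{l,n}|>t\}$, and define $\cA_l^0$ in the same way from $\bX_l$. For $0<\delta<t$, the expected size of their symmetric difference is at most
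\[
K\Pr\{\,||A|-t|\le\delta\,\}+\delta^{-2}\,\E\|\bX_l-\widetilde\bX_l\|_2^2 ,
\]
so it is $o(K)$. Let $\mathcal T$ consist of all pairs of sets whose union has size at most $c''K$ and whose two differences have size at most $c''K/2$ each. By symmetry, $\Pr\{|A|>t\ge|B|\}\le c'/2$. Hence $(\cA_1,\cA_2)\in\mathcal T$ with probability tending to one. Also
\[
\log|\mathcal T|\le c''K\log(N/K)+O(K),\qquad\log n'\le\tfrac12c''K\log(N/K)+O(K).
\]
Thus \eqref{eq:bin} tends to zero for $b=R/2-O(K)$.

\textit{Amplitudes.} Encoder 1 must supply its amplitudes on $\cA_2$ without knowing that set, and conversely. A hash table does this. Fix a small $\delta>0$. Let $Q_\delta$ clip to $[-1/\delta,1/\delta]$ and round towards zero to a multiple of $\delta$. Hash $[N]$ at random into $\lceil\delta^{-3}\rceil K$ buckets. For each bucket, encoder $l$ sends the value under $Q_\delta$ of the first non-zero entry of $\widetilde\bX_l$ in that bucket, or $0$ if there is none. This takes $O_\delta(K)=o(R)$ bits. At each position of the decoded union, the FC outputs the two table entries. Elsewhere it outputs zero.

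A given position suffers a collision with probability at most $\delta^3$. All outputs are bounded by $1/\delta$, and at most $K$ positions are used. So, in expected squared norm, $\widehat\bX_l$ is within $O(\delta K)+o(K)$ of the restriction of $Q_\delta(\widetilde\bX_l)$ to $\cA_1^0\cup\cA_2^0$. Clipping is $1$-Lipschitz, so $K^{-1}\E\|Q_\delta(\widetilde\bX_l)-\bX_l\|_2^2\to0$ as $K\to\infty$ and then $\delta\to0$. Restricting $\bX_1$ and $\bX_2$ to $\cA_1^0\cup\cA_2^0$ has MSE exactly $\Dsq(1-c')$. Letting $c'\to c$ proves the first limit in Theorem~\ref{th:limit}.

A joint encoder instead sends the set $\{n:\widetilde X_{1,n}^2+\widetilde X_{2,n}^2>t^2\}$ directly, with $\Pr\{U+V>t^2\}=c'$. The same argument gives the second limit.

\subsection{Near and above the support rate}\label{sec:near}

It remains to attain $D_0$ for clean measurements when $D_0\to0$. Let $\epsilon$ be the minimizer in \eqref{eq:D0}. Then $\epsilon\to0$ and $x'\triangleq\bar R-(1-\epsilon)h_q\to\infty$. Take $t=\sqrt\tau$, with $\tau$ as in \eqref{eq:def}, and put $\nu=\Pr\{|A|\le t\}$, which tends to zero. Both encoders know $\cS$ and list its elements in increasing order. Each sends three messages. The following rates are per non-zero coefficient, in the limit $K\to\infty$.

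\textit{1) Pattern.} Each encoder reports which of its $K$ amplitudes have magnitude at most $t$. This needs rate $h_b(\nu)=o(1)$.

\textit{2) Locations.} Each encoder hashes $\cA_l$. Given the patterns, the pair $(\cA_1,\cA_2)$ is determined by its union, whose size is $(1-\epsilon)K+o(K)$ with high probability. Hence
\[
\tfrac1K\log|\mathcal T|\to q\,h_b\big((1-\epsilon)/q\big)\le(1-\epsilon)h_q+o(1).
\]
Each set difference has size at most $\nu K+o(K)$, so eventually $\frac1K\log n'\le h_q/3$. By \eqref{eq:bin}, rate $\frac12(1-\epsilon)h_q+o(1)$ per encoder suffices. The patterns also tell the FC the rank in $\cS$ of each decoded position.

\textit{3) Amplitudes.} All $K$ amplitude pairs are coded in rank order with the remaining sum rate $x'-o(1)$. We use the symmetric point of the Gaussian two-encoder rate region \cite{wtv}: for iid copies of $(A,B)$ and any $y>0$, rates $y/2$ per encoder achieve MSE $D^{(lb)}(y)$ for each component as $K\to\infty$.

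The FC places the reconstructed pairs at the decoded positions. The amplitude codevectors can be taken to have norm $O(\sqrt K)$, so failures of the first two messages contribute a vanishing MSE as $K\to\infty$. Therefore
\[
\limsup_{K\to\infty}D^\star\le\Dsq(\epsilon)+D^{(lb)}(x'-o(1))=(1+o(1))D_0 .
\]
This completes the proof of Theorem~\ref{th:all}.

\section{Numerical Example}

We evaluate the limits of Theorem~\ref{th:limit} at $\rho=0$. Let $\varphi$ be the standard normal density, and choose $t$ with $\Pr\{|A|\le t\}=\sqrt{1-c}$. Then
\[
\Dsq(1-c)=1-c-2t\varphi(t)\sqrt{1-c},\qquad\Dci(1-c)=1-c-c\ln(1/c).
\]
The table also shows two point-to-point threshold codes of rate $R/2$ each, decoded separately. Each of them keeps a fraction $c/2$ of the entries.

\begin{center}
\begin{tabular}{lccc}
\hline
$c=R/R_s$ & $1/4$ & $1/2$ & $3/4$\\
\hline
Joint encoder & 0.403 & 0.153 & 0.0342\\
Optimal distributed system & 0.413 & 0.159 & 0.0357\\
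Two point-to-point threshold codes & 0.498 & 0.276 & 0.147\\
\hline
\end{tabular}
\end{center}

Although the amplitudes are independent, joint decoding gains about $2.4$ dB at $c=1/2$ and $6.2$ dB at $c=3/4$, because a location found by one sensor serves both. The gap to the joint encoder is below $0.2$ dB in each column. Closing it by adding rate nevertheless takes a positive fraction of $R_s$. These are limiting values, and the error term of Theorem~\ref{th:lb} decays only as $1/\log(N/K)$.

\section{Conclusions}

We determined which part of a common support two separate encoders should convey. In the sparse limit, with locally recoverable Gaussian sources, it is asymptotically optimal to keep a location when either amplitude exceeds a common threshold. No structured code does better. For clean measurements, the same rule gives the MSE with vanishing relative error through the transition to the high-rate regime. Our proof uses two terminals and a constraint on the sum rate. More terminals, strongly unequal prescribed rates, and noise levels at which only the sensors together can recover the sources remain open.

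\end{document}
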